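# Optimal Online Minimization of Age of Information and Time-varying Transmission Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates over a wireless channel. In every slot it pays the Age of Information, plus a transmission cost if it sends an update. Liu et al. gave a 3-competitive algorithm for an ON/OFF channel with one fixed transmission cost. We determine how far their guarantees extend when the cost is arbitrary in each slot and is observed only when that slot begins. Earlier guarantees for varying costs grow linearly with the ratio of the largest cost to the smallest. We prove that the optimal deterministic competitive ratio is exactly 3, and that the optimal randomized ratio is exactly

$$\rho^*=\min_{0<\theta\le1}\frac{L(\theta)+\sqrt{L(\theta)^2+4\theta}}{2\theta}\approx2.092,\qquad L(\theta)=-\frac1\pi\int_{-\infty}^{\infty}\ln\Big(1-\theta\,\frac{\sin^2x}{x^2}\Big)dx .$$

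When staleness costs the $p$-th power of the age, the optimal deterministic ratio is exactly $2^{p+1}-1$. With predictions, the best robustness of a deterministic $(1+\varepsilon)$-consistent algorithm is $\Theta(\varepsilon^{-3/2})$, so the $O(1/\varepsilon)$ bound known for a fixed cost does not extend.

## 1 Introduction

A battery-powered sensor has to ration its transmissions. Every update spends energy, and every silent slot leaves the receiver with older data. The second effect is commonly measured by the *Age of Information* (AoI) [4]. On a fading link, the energy needed for one update can change by orders of magnitude, and the sensor learns it only by probing the channel.

Liu et al. [1] studied this tradeoff for an adversarial channel that is either OFF, or ON with a fixed transmission cost. They gave a deterministic algorithm with competitive ratio (CR) 3. They also gave an algorithm that uses a machine learning (ML) prediction. For small $\varepsilon$, it pays at most $1+\varepsilon$ times the cost of following the prediction, and at most $O(1/\varepsilon)$ times the optimum. Among the limitations of their model, they name the fixed transmission cost and the linear staleness cost.

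We ask how far these guarantees can be pushed when the cost may take an arbitrary value in each slot. The guarantees known to us for varying costs [2], [3] grow linearly with the ratio $R$ of the largest finite cost to the smallest. We make three contributions, none of which depends on $R$.

*First*, we show that a CR of 3 remains achievable and that no deterministic algorithm does better. More generally, the optimal deterministic CR for staleness cost $a^p$ is $2^{p+1}-1$ (Theorem 1).

*Second*, we determine the optimal randomized CR, which is our main result (Theorem 2). It equals $\rho^*\approx2.092$, well above the ratio $e/(e-1)$ of classical TCP acknowledgment. The algorithm and the lower bound both come from one integral equation of random walk theory.

*Third*, we show that every deterministic $(1+\varepsilon)$-consistent algorithm has robustness at least $\varepsilon^{-3/2}$, and that $8\varepsilon^{-3/2}$ is achievable (Theorem 3).

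Section 2 discusses earlier work, and Section 3 gives the model. Sections 4, 5 and 6 treat deterministic, randomized and learning-augmented algorithms. Sections 7 and 8 state limitations and conclude. Complete proofs are in the appendices.

## 2 Related Work

***Stationary AoI.*** Most work on AoI with transmission costs assumes a stochastic environment. For example, Saurav and Vaze [5] minimize the same sum when updates are generated at random times with a known distribution. We make no distributional assumption.

***Non-stationary AoI.*** The closest works are [1], [2] and [3]. Tseng and Hsu [2] introduced the adversarial ON/OFF problem. Their Section VI-B considers slot-dependent costs arising from power control, as we do, and gives a bound whose leading term is about $Re/(e-1)$. Hsu and Tseng [3] obtain the asymptotically optimal ratio $e^{1/R}/(e^{1/R}-1)=\Theta(R)$ in a harder model, in which the current cost is hidden and the age increments are adversarial. We keep two assumptions of [1]: the device probes the channel before deciding, and the age grows by one per slot.

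These works relate AoI to TCP acknowledgment, whose optimal ratios with a fixed cost are 2 [6] and $e/(e-1)$ [7]. Varying prices have also been studied for ski rental [9] and for joint replenishment with deadlines. For the latter, Naor and Tsachor [10] note that no bounded CR is possible without information about future costs.

***Learning-augmented Online Algorithms.*** Consistency and robustness were introduced by Lykouris and Vassilvitskii [11]. Bamas et al. [12] treated TCP acknowledgment, and [1], [3] treated AoI. As in these three papers, we measure consistency against the cost of following the prediction. Letting the prediction choose between two thresholds goes back to Purohit et al. [13].

***Techniques.*** Our rounding of transmission probabilities is the one used in [2], [8]. Reservation prices, and lower bounds built from steadily improving offers, come from one-way trading [14]. Lemma 1 is a form of the Wiener–Hopf factorization and Spitzer's identity [15], [16]. We include a short proof of the version we need.

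## 3 System Model and Problem Formulation

***System Model.*** There are slots $t=1,\dots,T$. At the start of slot $t$, the device observes the transmission cost $c(t)\in(0,\infty]$. A slot with $c(t)=\infty$ is called OFF. The device then chooses $d(t)\in\{0,1\}$, where $d(t)=1$ means that it transmits. The AoI starts at $a(0)=0$ and evolves as

$$a(t)=\begin{cases}0,&d(t)=1,\\ a(t-1)+1,&d(t)=0.\end{cases}$$

The model of [1] is the special case $c(t)\in\{c,\infty\}$.

***Problem Formulation.*** With the convention $\infty\cdot0=0$, the total cost on a cost sequence $\mathbf c$ is

$$C(\mathbf c)=\sum_{t=1}^T\big(c(t)d(t)+a(t)\big).\tag{1}$$

An online algorithm knows neither $T$ nor the future costs. It is *$\rho$-competitive* if $\mathbb E[C(\mathbf c)]\le\rho\cdot OPT(\mathbf c)$ for every $\mathbf c$, where $OPT$ is the offline minimum. The sequence $\mathbf c$ does not depend on the algorithm's random choices.

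**Remark 1.** No constant CR exists for general TCP acknowledgment with varying costs. Let a single packet arrive in a slot of cost $K>1$, after which either the horizon ends or $K^2$ OFF slots follow. Acknowledging with probability $x$ gives a ratio of at least $\max\{xK,(1-x)K\}\ge K/2$. Our upper bounds therefore rely on a feature of AoI: the offline schedule also keeps aging during an outage.

## 4 Deterministic Online Algorithm

In this section only, we replace $a(t)$ in (1) by $a(t)^p$, for any real $p>0$. Define

$$S(n)=\sum_{j=1}^nj^p,\qquad V(n)=\sum_{j=1}^n\lceil j/2\rceil^p=\min_{0\le i\le n}\big(S(i)+S(n-i)\big).$$

Thus $S(n)$ is the cost of $n$ silent slots, and $V(n)$ is their cost if the age may be reset once for free.

> **Algorithm 1: Threshold Online Algorithm (TOA)**
>
> In slot $t$, let $n=a(t-1)+1$. Transmit if and only if $c(t)\le S(n)-V(n-1)$.

For $p=1$, the threshold is $\lfloor(n+1)^2/4\rfloor$.

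**Theorem 1.** *TOA is $(2^{p+1}-1)$-competitive, and no deterministic online algorithm has a smaller CR. In particular, the optimal deterministic CR for (1) is 3.*

The proof is in Appendix A. For the upper bound, all the slots that TOA rejects are together worth at most one free reset to the offline schedule. For the lower bound, the adversary alternates outages with costs that the algorithm just cannot afford.

## 5 Randomized Online Algorithm

### 5.1 An Integral Equation

Let $k(s)=\max\{1-|s|,0\}$, and let $I_n$ be the value at 0 of its $n$-fold convolution. Since $k$ is the density of a sum of two independent uniform variables on $[-\frac12,\frac12]$,

$$I_n=\frac1\pi\int_{-\infty}^\infty\Big(\frac{\sin x}{x}\Big)^{2n}dx=\frac1{(2n-1)!}\sum_{j=0}^{n-1}(-1)^j\binom{2n}{j}(n-j)^{2n-1}.\tag{2}$$

Set $L(\theta)=\sum_{n\ge1}I_n\theta^n/n$. We define $\rho^*$ as the least $\rho>0$ such that

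$$L(\theta)\le\rho\theta-1/\rho\quad\text{for some }\theta\in(0,1].\tag{3}$$

Solving for $\rho$ gives the formula in the abstract. The minimum there is attained, because the expression is continuous on $(0,1]$ and tends to infinity as $\theta\to0$. Let $\theta^*$ be a minimizer, so that $L(\theta^*)=\rho^*\theta^*-1/\rho^*$. Numerically, $\theta^*\approx0.676$ and $\rho^*\approx2.092$.

Both of our bounds use the equation

$$g(s)=\theta k(s)+\int_0^\infty g(s+u)g(u)\,du\quad\text{for all }s\ge0.\tag{4}$$

**Lemma 1.** *(i) For $0<\theta<1$, equation (4) has a continuous nonnegative solution $g_\theta$ that vanishes on $[1,\infty)$, such that $g_\theta-\theta k$ is nonincreasing and*

$$g_\theta(0)=L(\theta),\qquad\int_0^\infty g_\theta=1-\sqrt{1-\theta}.$$

*(ii) If (4) has a bounded, measurable, nonnegative solution $g$ for some $\theta>0$, then $\theta\le1$ and $g(0)\ge L(\theta)$.*

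Appendix B proves the lemma and gives $g_\theta$ as an explicit series.

### 5.2 Randomized Online Algorithm Design

With $\rho=\rho^*$ and $\theta=\theta^*$, define

$$h=\frac{g_\theta}{\rho\theta},\qquad A=\rho^2\theta,\qquad\kappa=\frac{\rho-1}{2\rho\sqrt{1-\theta}},\qquad r(m)=\frac A2m^2+A\kappa m+1.$$

The algorithm computes a transmission probability $x(t)$ in each slot. Write $X_i(t)=\sum_{\tau=i}^tx(\tau)$, where an empty sum is 0.

> **Algorithm 2: Reservation-price Online Algorithm (RPOA)**
>
> Draw $U$ uniformly from $[0,1)$. In each slot $t$:
> 1. Form the function $M_t(u)=\sum_{i=1}^th\big(X_i(t-1)+u\big)$.
> 2. Let $x(t)$ be the least $u\in[0,1]$ with $r(M_t(u))\le c(t)$. If there is none, let $x(t)=1$.
> 3. Transmit if and only if $(X_1(t-1),X_1(t)]$ contains a point of $U+\mathbb Z$.

Here $M_t(u)$ is a weighted version of the age that would remain after transmitting with probability $u$. RPOA raises this probability until its reservation price $r(M_t(u))$ falls to the observed cost.

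### 5.3 Randomized Online Algorithm Analysis

**Theorem 2.** *The optimal randomized CR for (1) is exactly $\rho^*$.*

The theorem follows from two lemmas.

**Lemma 2.** *(Upper bound) For every $\mathbf c$, RPOA has $\mathbb E[C(\mathbf c)]\le\rho^*\cdot OPT(\mathbf c)$.*

The proof, in Appendix C, uses the area under the reservation price curve as a potential. Equation (4) makes the expected age and the growth of this potential add up to $\rho^*$ times the weighted age, plus a constant. The stopping rule in Step 2 lets us charge this amount to the offline schedule.

**Lemma 3.** *(Lower bound) If a randomized online algorithm satisfies $\mathbb E[C(\mathbf c)]\le\rho\cdot OPT(\mathbf c)+\alpha$ for all $\mathbf c$ and some constant $\alpha$, then $\rho\ge\rho^*$.*

The proof is in Appendix D. The adversary alternates outages with short runs of falling costs. To survive $n$ more such rounds, an algorithm must keep a reserve that is a quadratic form in its state. These forms increase with $n$ and stay bounded if the algorithm is $\rho$-competitive. Their limit yields a solution of (4), which forces (3).

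**Remark 2.** All costs in this construction tend to infinity with its scale. Hence the lower bound also holds in the large-cost regime of [2], [3], when the ratio between costs is unrestricted.

## 6 Learning-augmented Online Algorithm

### 6.1 Machine Learning Predictions

A prediction $\mathcal P$ is a set of slots in which transmission is recommended. Let $C(\mathbf c,\mathcal P)$ be the cost of following it, ignoring recommendations in OFF slots and after slot $T$. As in [1], an algorithm is *$\gamma$-consistent* and *$\beta$-robust* if, for all $\mathbf c$ and $\mathcal P$, it pays at most

$$\min\{\gamma\cdot C(\mathbf c,\mathcal P),\ \beta\cdot OPT(\mathbf c)\}.$$

### 6.2 Learning-augmented Online Algorithm Design

Here $S(n)=n(n+1)/2$. For $0<v<1$, let

$$H_v(n)=n+\frac{v^2}{1-v}S(n),\qquad W(v)=1+\frac{v^2}{1-v}.$$

> **Algorithm 3: Learning-augmented Threshold Online Algorithm (LATOA)**
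>
> Fix $0<v\le w<1$. In slot $t$, let $n=a(t-1)+1$.
> If $t\in\mathcal P$, transmit when $c(t)\le H_w(n)$. Otherwise, transmit when $c(t)\le H_v(n)$.

### 6.3 Learning-augmented Online Algorithm Analysis

**Theorem 3.** *Let $0<\varepsilon\le1$.*

*(i) LATOA is $W(v)/w$-consistent and $W(w)/v$-robust. With suitable $v$ and $w$, it is $(1+\varepsilon)$-consistent and $8\varepsilon^{-3/2}$-robust.*

*(ii) Every deterministic $(1+\varepsilon)$-consistent and $\beta$-robust algorithm has $\beta\ge\varepsilon^{-3/2}$, even if $\mathcal P$ is a single slot announced in advance.*

The proof is in Appendix E. The exponent $3/2$ is the combined effect of two constraints. Consistency first forbids using cheap slots that the prediction skips, which lets the optimum drop to a $\sqrt\varepsilon$ fraction of the algorithm's cost. It then requires accepting a recommended slot that multiplies the algorithm's cost by about $1/\varepsilon$.

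**Remark 3.** For a fixed cost $c$ and $\varepsilon\le1/c$, the algorithm of [1] is $(1+\varepsilon)$-consistent and $3(c+1)/(c\varepsilon)$-robust. By Theorem 3, no deterministic algorithm retains this rate under varying costs.

## 7 Limitations

***Limitations in System Model.*** Our lower bounds use many cost levels, so they do not apply to the fixed-cost special case. We do not determine the optimal CR for a given range $R$ or a given number of power levels. We also assume that probing is free and exact.

***Limitations in Algorithm Design.*** Theorem 2 relies on the linear staleness cost. Theorem 3 covers only deterministic algorithms and leaves a factor of 8 between its bounds. Its lower bound uses consistency against every prediction, as defined in [1].

## 8 Conclusion

The CR of 3 that Liu et al. obtained for an ON/OFF channel is achievable for arbitrary observed costs, and there it is optimal. Randomization lowers it to exactly $\rho^*\approx2.092$. The deterministic tradeoff between consistency and robustness becomes strictly worse, with exponent $3/2$ in place of 1. Whether randomization restores the exponent 1 remains open.

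## Appendix A: Proof of Theorem 1

Cut the horizon after each transmission of a deterministic algorithm, and call the pieces *phases*. A phase is *complete* if it ends with a transmission.

**Observation 1.** Resetting another schedule's age to 0 at the start of each phase cannot increase its cost. It therefore suffices to compare costs on one phase, with slots numbered $1,2,\dots$ and both initial ages equal to 0.

***Upper bound.*** We claim that a schedule pays at least $V(n)$ in slots $1,\dots,n$ if all its transmissions there are in slots that TOA rejects. With no transmission, it pays $S(n)\ge V(n)$. If its last transmission is in slot $i$, then by induction it pays at least

$$V(i-1)+c(i)+S(n-i)\ge S(i)+S(n-i)\ge V(n).$$

Also $S(n)\le2^pV(n)$, term by term. Hence an incomplete phase has ratio at most $2^p$.

In a complete phase of length $n$, TOA pays $S(n-1)+c(n)$. If the offline schedule transmits in slot $n$, it pays at least $V(n-1)+c(n)$, and the ratio is again at most $2^p$. Otherwise it pays at least $V(n)$, while

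$$S(n-1)+c(n)\le S(n-1)-V(n-1)+S(n)\le(2^{p+1}-1)V(n).$$

***Lower bound.*** Fix a $\rho$-competitive deterministic algorithm. Call a sequence *silent* if the algorithm never transmits on it. Let $v_t$ be the infimum of $OPT/S(t)$ over silent sequences of length $t$, and let $v=\liminf_{t\to\infty}v_t$. The all-OFF sequences give $v\le1$, and competitiveness gives $v\ge1/\rho$.

Fix $\eta>0$, and take silent sequences of lengths $t\to\infty$ with $OPT=(v+o(1))S(t)$. Append one slot of cost $(\rho v-1+\eta)S(t)$. The optimum grows by at most $(t+1)^p=o(S(t))$. A transmission in this slot would bring the algorithm's cost to $(\rho v+\eta)S(t)$, so for large $t$ it stays silent.

Define $b>0$ by $b^p=(\rho+1)v-1+\eta$, and append $\lceil bt\rceil$ OFF slots. The new sequence is silent, and its length $t'$ satisfies $S(t')=((1+b)^{p+1}+o(1))S(t)$. An offline schedule that uses the added slot pays $(b^p+b^{p+1}+o(1))S(t)$. By the definition of $v$,

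$$v\le\Big(\frac b{1+b}\Big)^p.$$

Let $\eta\to0$, so that $b^p=(\rho+1)v-1>0$. Then

$$\rho+1=\frac{b^p+1}v\ge(1+b)^p+(1+1/b)^p\ge2\,(2+b+1/b)^{p/2}\ge2^{p+1}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 1

For $s\ge0$, let $f_1(s)=k(s)$, and for $n\ge2$ let

$$f_n(s)=\int_{z_1,\dots,z_{n-1}<0}k(z_1)k(z_2-z_1)\cdots k(s-z_{n-1})\,dz.$$

Each $f_n$ is continuous and nonincreasing, takes values in $[0,1]$, and vanishes on $[1,\infty)$. Its integral is the probability that a random walk with step density $k$ first becomes positive at step $n$. Hence $\sum_n\int_0^\infty f_n\le1$.

Split the integral according to the index $j$ of the largest coordinate, $z_j=-u$. The first $j$ steps, shifted up by $u$ and reversed, contribute $f_j(u)$, because $k$ is even. The remaining steps, shifted up by $u$, contribute $f_{n-j}(s+u)$. Thus

$$f_n(s)=\sum_{j=1}^{n-1}\int_0^\infty f_{n-j}(s+u)f_j(u)\,du\qquad(n\ge2).\tag{5}$$

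The number $I_n$ is the same integral as $f_n(0)$ without the sign constraints. Cyclic rotation of the $n$ steps preserves both the integrand and the measure. For almost every closed path, exactly one rotation has all intermediate positions negative, namely the one that starts at the highest point. Therefore $f_n(0)=I_n/n$.

(i) Let $g_\theta=\sum_n\theta^nf_n$. The series converges uniformly and solves (4), by (5). Moreover $g_\theta(0)=L(\theta)$, and $g_\theta-\theta k=\sum_{n\ge2}\theta^nf_n$ is nonincreasing. Let $Z=\int_0^\infty g_\theta\le1$. Integrating (4) gives $Z=\theta/2+Z^2/2$, so $Z=1-\sqrt{1-\theta}$.

(ii) By (4), (5) and induction on $N$, we have $g\ge\sum_{n\le N}\theta^nf_n$ for every $N$. Hence $g(0)\ge\sum_nI_n\theta^n/n$. Since $I_n$ is the maximum of a density supported on $[-n,n]$, we have $I_n\ge1/(2n)$. The series therefore diverges if $\theta>1$. ∎

## Appendix C: Proof of Lemma 2

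Throughout, $\rho=\rho^*$ and $\theta=\theta^*$. Lemma 1(i) and the identity $L(\theta)=\rho\theta-1/\rho$ show that $h$ is nonincreasing and that

$$\rho h(s)=k(s)+A\int_0^\infty h(s+u)h(u)\,du,\tag{6}$$

$$h(0)=1-\frac1A,\qquad h(x)\le h(0)-\frac x\rho\ \ (0\le x\le1),\qquad A\int_0^\infty h=\rho\big(1-\sqrt{1-\theta}\big).\tag{7}$$

***Step 1: Two numerical inequalities.*** By (2), the $I_n$ decrease, and $I_1,\dots,I_7$ are

$$1,\quad\tfrac23,\quad\tfrac{11}{20},\quad0.47936\ldots,\quad0.43041\ldots,\quad0.39392\ldots,\quad0.36537\ldots.$$

It follows that

$$L(\tfrac23)\le\tfrac23+\tfrac4{27}+\tfrac{11}{20}\big(\ln3-\tfrac89\big)<0.931<2.11\cdot\tfrac23-\tfrac1{2.11},$$

so $\rho\le2.11$. By minimality of $\rho$, the point $\theta$ maximizes $\vartheta\mapsto\rho\vartheta-L(\vartheta)$ on $(0,1]$. Since $L$ is convex and $L'(0.7)\ge\sum_{n\le7}I_n0.7^{n-1}>2.113$, we get $\theta\le0.7$. Thus

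$$\rho(\rho-1)\theta<1.64<\min\{3\sqrt{1-\theta},\ 8(1-\theta)\}.$$

In terms of $A$ and $\kappa$, this gives

$$A\kappa\le\frac32,\qquad\frac1\rho+\frac{A\kappa^2}2\le1.\tag{8}$$

***Step 2: The expected cost.*** RPOA transmits in slot $t$ with probability $x(t)$. It is silent throughout slots $i,\dots,t$ with probability $k(X_i(t))$. The age $a(t)$ counts the indices $i\le t$ for which this happens, so

$$\mathbb E[a(t)]=\sum_{i=1}^tk(X_i(t)).$$

If $c(t)\le1$, then $x(t)=1$, and the later probabilities are computed as if the sequence began at slot $t+1$. Some optimal schedule also transmits in all such slots, since doing so saves at least one unit of age. These slots split the instance into independent parts, so we may assume that $c(t)>1$ for all $t$.

Let $m_0=0$ and $m_t=M_t(x(t))=\sum_{i\le t}h(X_i(t))$. Since $r(M_t(1))=r(0)=1<c(t)$, the choice of $x(t)$ gives

$$r(m_t)\le c(t),\qquad c(t)x(t)\le\int_0^{x(t)}r(M_t(u))\,du.\tag{9}$$

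***Step 3: The potential.*** For $t=1,\dots,T+1$, let

$$\Psi_t=\int_0^\infty\big(r(M_t(u))-1\big)\,du.$$

We have $M_1=h$. By (6) at $s=0$, by (7), and by the definition of $\kappa$,

$$\Psi_1=\frac{\rho h(0)-1}2+\rho\kappa\big(1-\sqrt{1-\theta}\big)=\rho\Big(\kappa-\frac1{2A}\Big).$$

Next, $M_{t+1}(u)=M_t(x(t)+u)+h(u)$. Expanding the square in $r$ gives

$$\Psi_{t+1}=\int_{x(t)}^\infty\big(r(M_t(u))-1\big)du+\Psi_1+A\sum_{i=1}^t\int_0^\infty h(X_i(t)+u)h(u)\,du.$$

By (6), the last term equals $\rho m_t-\mathbb E[a(t)]$. Combining this with the second inequality of (9), we obtain

$$c(t)x(t)+\mathbb E[a(t)]+\Psi_{t+1}-\Psi_t\le\rho y_t,\qquad\text{where }\ y_t=m_t+\frac{x(t)}\rho+\kappa-\frac1{2A}.$$

Since $M_{T+1}\ge h$, we have $\Psi_{T+1}\ge\Psi_1$. Summing over $t$ gives $\mathbb E[C(\mathbf c)]\le\rho\sum_ty_t$.

***Step 4: Charging to the offline schedule.*** It remains to show that $\sum_ty_t\le OPT(\mathbf c)$. Monotonicity of $h$ and (7) give

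$$m_t+\frac{x(t)}\rho\le m_{t-1}+1-\frac1A.$$

Hence, for $\tau\ge0$ and $j\ge1$,

$$y_{\tau+j}-j\le m_\tau+\kappa-\frac1{2A}-\frac jA.\tag{10}$$

For $j=0$ and $\tau\ge1$, the same bound holds with an extra $1/\rho$ on the right.

Before its first transmission, the offline schedule pays $j$ in slot $j$. There $y_j\le j$, by (10) with $\tau=0$ and the first inequality of (8).

Divide the remaining slots into blocks $\tau,\dots,\tau+n-1$, in each of which the offline schedule transmits exactly at $\tau$. It pays $c(\tau)+\sum_{j=0}^{n-1}j$ on such a block. By (10), (8) and (9),

$$\sum_{j=0}^{n-1}(y_{\tau+j}-j)\le\frac1\rho+n(m_\tau+\kappa)-\frac{n^2}{2A}\le\frac1\rho+\frac A2(m_\tau+\kappa)^2\le r(m_\tau)\le c(\tau).$$

Summing over the blocks completes the proof. ∎

## Appendix D: Proof of Lemma 3

We first pass to a continuous game. A *history* $\sigma$ is a finite sequence of moves, each a *wait* of length $b>0$ or an *offer* at price $c>0$. A *strategy* assigns to every history that ends in an offer an amount $x\in[0,1]$ bought at that offer.

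Given a strategy, the *state* after $\sigma$ is the measure $\mu_\sigma=\sum_jb_j\delta_{s_j}$. Here $b_j$ is the length of the $j$-th wait, and $s_j$ is the total amount bought since that wait. We write $\mu^u$ for $\mu$ with every atom moved to the right by $u$.

The cost $\mathrm{alg}(\sigma)$ accumulates as follows. An offer adds $cx$. A wait of length $b$ from state $\mu$ adds $b\int k\,d\mu+b^2/2$.

The offline cost $\mathrm{opt}(\sigma)$ is a minimum over subsets of the offers. A subset pays its prices, plus half the sum of the squared lengths of the intervals into which it cuts the total waiting time. Appending an offer does not increase $\mathrm{opt}$. If $\sigma$ ends in an offer at price $c$, then appending a wait $b$ increases $\mathrm{opt}$ by at most $c+b^2/2$.

**Lemma 4.** *Under the hypothesis of Lemma 3, some strategy satisfies $\mathrm{alg}(\sigma)\le\rho\cdot\mathrm{opt}(\sigma)$ for all $\sigma$.*

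*Proof.* For an integer $N$, turn a history into a cost sequence. Replace each wait $b$ by $\lceil Nb\rceil$ OFF slots, and each offer $c$ by one slot of cost $N^2c$. Since the algorithm is online, its transmission probabilities in the offer slots define a strategy $x^N$. By the union bound,

$$\mathbb E[a(t)]=\sum_{i\le t}\Pr[\text{no transmission in }i,\dots,t]\ge\sum_{i\le t}k\Big(\sum_{\tau=i}^t\Pr[d(\tau)=1]\Big).$$

Keeping only the pairs $(i,t)$ of OFF slots shows that the expected total cost is at least $N^2\mathrm{alg}(\sigma)$, evaluated under $x^N$. The offline optimum is at most $N^2\mathrm{opt}(\sigma)+O_\sigma(N)$. Hence $x^N$ satisfies

$$\mathrm{alg}(\sigma)\le\rho\cdot\mathrm{opt}(\sigma)+O_\sigma(1/N).$$

The set of strategies is a product of copies of $[0,1]$, so it is compact. Each $\mathrm{alg}(\sigma)$ is a continuous function on it. Any cluster point of the sequence $x^N$ therefore has the required property. ∎

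Fix this strategy, and define its *reserve* by

$$\Gamma(\sigma)=\rho\cdot\mathrm{opt}(\sigma)-\mathrm{alg}(\sigma)\ge0.$$

A history consisting of one wait shows that $\rho\ge1$. The next lemma describes the effect of a run of falling prices.

**Lemma 5.** *Let $G$ be a nonnegative function of the state such that $u\mapsto G(\mu^u)$ is convex and nonincreasing on $[0,\infty)$ for every $\mu$. Suppose that $\Gamma(\sigma)+\rho c\ge G(\mu_\sigma)$ whenever $\sigma$ ends in an offer at price $c$. Then every history $\sigma$ satisfies*

$$\Gamma(\sigma)\ge\frac1\rho\int_0^\infty e^{-u/\rho}\,G(\mu_\sigma^u)\,du.$$

*Proof.* Let $\varphi(u)=G(\mu_\sigma^u)$. Fix $\eta>0$ and an integer $J\ge1$ with $\rho J\eta\ge\varphi(0)$. Put $c_j=(J+1-j)\eta$ for $0\le j\le J+1$, and append the offers $c_1,\dots,c_J$ to $\sigma$.

Let $u_j$ be the total amount bought at the first $j$ of these offers, with $u_0=0$ and $u_{J+1}=\infty$. Let $P$ be the continuous function with $P(0)=0$ and slope $c_j$ on $(u_{j-1},u_j)$. Then $P(u_j)$ is the payment for the first $j$ offers, and $P$ is bounded.

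After the $j$-th offer, the state is $\mu_\sigma^{u_j}$ and the reserve is at most $\Gamma(\sigma)-P(u_j)$. Thus

$$\varphi(u_j)+P(u_j)\le\Gamma(\sigma)+\rho c_j\qquad(0\le j\le J),$$

where the case $j=0$ follows from the choice of $J$.

The function $\varphi+P$ is convex on $[u_{j-1},u_j]$ for $j\le J$, and it is nonincreasing on $[u_J,\infty)$. So on each interval $(u_{j-1},u_j)$ it is at most $\Gamma(\sigma)+\rho c_{j-1}$. On that interval, $c_{j-1}=P'(u)+\eta$. Hence, for almost every $u\ge0$,

$$\varphi(u)\le\Gamma(\sigma)+\rho\eta+\rho P'(u)-P(u).$$

Integrate against the density $e^{-u/\rho}/\rho$. The last two terms contribute $\int_0^\infty(e^{-u/\rho}P(u))'\,du=0$. Letting $\eta\to0$ proves the lemma. ∎

*Proof of Lemma 3.* Call a function $Q$ on $[0,\infty)^2$ *admissible* if:

- it is continuous, symmetric and nonnegative;
- it vanishes when either argument is at least 1;
- it is convex and nonincreasing along each of the directions $(1,0)$, $(0,1)$ and $(1,1)$.

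Write $Q[\mu]=\frac12\iint Q\,d\mu\,d\mu$. Starting from $Q_0=0$, define

$$q_n(s)=k(s)+Q_n(s,0),\qquad D_n=\rho-q_n(0),$$

$$Q_{n+1}(s,s')=\frac1\rho\int_0^\infty e^{-u/\rho}\Big(Q_n(s+u,s'+u)+\frac{q_n(s+u)\,q_n(s'+u)}{D_n}\Big)du.\tag{11}$$

***Step 1: Every $Q_n$ bounds the reserve.*** We show by induction that $Q_n$ is well defined and admissible, and that $\Gamma(\sigma)\ge Q_n[\mu_\sigma]$ for all $\sigma$. This holds for $n=0$. Assume it for $n$.

Let $\sigma$ end in an offer at price $c$, let $\mu=\mu_\sigma$, and append a wait $b$. The new state is $\mu+b\delta_0$. The new reserve is at most

$$\Gamma(\sigma)+\rho c+\frac{\rho-1}2b^2-b\int k\,d\mu.$$

By the induction hypothesis, it is at least

$$Q_n[\mu]+b\int Q_n(s,0)\,d\mu(s)+\frac{b^2}2Q_n(0,0).$$

Therefore

$$\Gamma(\sigma)+\rho c\ge Q_n[\mu]+b\int q_n\,d\mu-\frac{D_n}2b^2\qquad\text{for all }b>0.\tag{12}$$

To see that $D_n>0$, let $\sigma$ be a wait of length 1 followed by an offer at price $\rho$. The reserve before the offer is $(\rho-1)/2$. The strategy therefore buys less than $1/2$, and $\int q_n\,d\mu\ge1/2$. The left side of (12) is at most $2\rho^2$. Taking $b=8\rho^2$ gives

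$$D_n\ge\frac1{16\rho^2}.\tag{13}$$

Now return to an arbitrary $\sigma$ ending in an offer, and take the supremum over $b$ in (12). This gives $\Gamma(\sigma)+\rho c\ge\widetilde Q_n[\mu]$, where

$$\widetilde Q_n(s,s')=Q_n(s,s')+\frac{q_n(s)q_n(s')}{D_n}.$$

A product of nonnegative, convex, nonincreasing functions has the same three properties. Hence $\widetilde Q_n$ is admissible. So is $Q_{n+1}$, which is an average of diagonal shifts of $\widetilde Q_n$. Lemma 5 with $G(\mu)=\widetilde Q_n[\mu]$ gives $\Gamma(\sigma)\ge Q_{n+1}[\mu_\sigma]$ for every $\sigma$. This completes the induction.

***Step 2: The limit solves (4).*** The right side of (11) is increasing in $Q_n$, because a larger $Q_n$ raises $q_n$ and lowers $D_n>0$. Since $Q_1\ge Q_0$, the sequence $Q_n$ is nondecreasing. It is also bounded, since $Q_n\le Q_n(0,0)=\rho-1-D_n<\rho$.

Thus $Q_n$, $q_n$ and $D_n$ converge pointwise to limits $Q$, $q$ and $D$. By (13), $D>0$. By dominated convergence, the limits satisfy (11).

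Fix $s\ge0$, and put $F(z)=Q(s+z,z)$ and $\psi(z)=q(s+z)q(z)/D$. Both functions are bounded and vanish for $z\ge1$. Equation (11) reads

$$F(z)=\frac1\rho\int_z^\infty e^{-(u-z)/\rho}\big(F(u)+\psi(u)\big)\,du.$$

So $F$ is absolutely continuous, and $F'=F/\rho-(F+\psi)/\rho=-\psi/\rho$ almost everywhere. It follows that $F(0)=\frac1\rho\int_0^\infty\psi$. With $\theta=1/(\rho D)$, this says

$$q(s)=k(s)+\theta\int_0^\infty q(s+u)q(u)\,du.$$

Hence $\theta q$ is a bounded, measurable, nonnegative solution of (4). Lemma 1(ii) gives $\theta\le1$ and

$$L(\theta)\le\theta q(0)=\theta(\rho-D)=\rho\theta-1/\rho.$$

This is condition (3), so $\rho\ge\rho^*$. ∎

## Appendix E: Proof of Theorem 3

***Part (i).*** By Observation 1, it suffices to consider one phase. Let $0<z<1$. We claim that a schedule pays at least $zS(n)$ in slots $1,\dots,n$ if each of its transmissions there is in a slot $i$ with $c(i)>H_z(i)$.

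The claim is clear if the schedule never transmits. Otherwise, let $i$ be its last transmission and let $j=n-i$. By induction it pays at least

$$\begin{aligned}zS(i-1)+H_z(i)+S(j)&\ge zS(i)+zS(j)+\frac{z^2}{1-z}\cdot\frac{i^2}2+(1-z)\frac{j^2}2\\&\ge z\big(S(i)+S(j)+ij\big)=zS(n).\end{aligned}$$

In a complete phase of length $n$, LATOA pays $S(n-1)+c(n)$. This is at most $W(w)S(n)$, and it is at most $W(v)S(n)$ if slot $n$ is not recommended.

*Robustness.* Every rejected slot $i$ has $c(i)>H_v(i)$. The offline schedule thus pays at least $vS(n-1)+c(n)$ if it transmits in slot $n$, and at least $vS(n)$ otherwise. The ratio is at most $W(w)/v$.

*Consistency.* Every rejected recommended slot $i$ has $c(i)>H_w(i)$. The prediction thus pays at least $wS(n-1)+c(n)$ if slot $n$ is recommended, and at least $wS(n)$ otherwise. The ratio is at most $W(v)/w$.

In an incomplete phase, the two ratios are at most $1/v$ and $1/w$.

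Finally, take $v=\sqrt\varepsilon/2$ and $w=(1+\varepsilon/2)/(1+\varepsilon)$, so that $v\le\frac12<w$. Then $W(v)\le1+\varepsilon/2$ and $W(w)\le1/(1-w)\le4/\varepsilon$. These give consistency $1+\varepsilon$ and robustness $8\varepsilon^{-3/2}$.

***Part (ii).*** Define $v\in(0,1)$ by $v^2/(1-v)=\varepsilon$, so that $v<\sqrt\varepsilon$. For large $N$, let $\mathcal P=\{N+1\}$ and

$$c(t)=\varepsilon S(t)+t+1\qquad(1\le t\le N).$$

The algorithm cannot transmit in these slots. If its first transmission were in slot $t\le N$ and the horizon ended there, it would pay $(1+\varepsilon)S(t)+1$, while the prediction pays $S(t)$.

An offline schedule may transmit in the $O(\log N)$ positive slots of the form $\lfloor N(1-v)^j\rfloor$ with $j\ge1$. Up to an error $O(N\log N)$, its cost on the first $N$ slots is at most

$$\Big(\varepsilon\sum_{j\ge1}(1-v)^{2j}+v^2\sum_{j\ge0}(1-v)^{2j}\Big)S(N)=\frac{v^2(1-v)+v^2}{v(2-v)}\,S(N)=vS(N).$$

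The algorithm pays $S(N)$ on these slots, so robustness gives $\beta v\ge1$.

Fix $\eta>0$, and let $c(N+1)=(\beta v-1+\eta)S(N)$. A transmission in this slot would bring the algorithm's cost to $(\beta v+\eta)S(N)$, while the optimum is at most $(v+o(1))S(N)$. For large $N$, robustness therefore forces the algorithm to stay silent.

Append $\lceil N/\varepsilon\rceil$ OFF slots. The algorithm pays $((1+1/\varepsilon)^2+o(1))S(N)$, and the prediction pays $(\beta v+\eta+\varepsilon^{-2}+o(1))S(N)$. Letting $N\to\infty$ and then $\eta\to0$, consistency gives

$$\frac{(1+\varepsilon)^2}{\varepsilon^2}\le(1+\varepsilon)\Big(\beta v+\frac1{\varepsilon^2}\Big).$$

Thus $\beta v\ge1/\varepsilon$, and so $\beta\ge\varepsilon^{-3/2}$. ∎
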